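\documentclass[12pt, reqno, oneside]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\ev}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sqed}{\hfill$\square$}

\begin{document}

\title[A short proof of size control with few clusters]{A short proof of size control for tests\\ on quantile processes with few clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I give an elementary proof that the cluster-randomized Kolmogorov-Smirnov test of Hagemann (2023) has correct asymptotic level when the number of clusters is fixed. The whole difficulty is to show that two dependent Gaussian suprema do not tie. I do this with one second difference of a convex function. A tie would tend to keep this difference large, but a rotation shows that its weighted mean is small. The argument involves no derivatives, no approximation of the index set, and no moment bounds for Gaussian suprema. It works under the original assumptions, identifies the limiting size at every level, and closes a gap in the original proof.
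\end{abstract}

\maketitle

\section{Introduction}
Empirical studies of distributional effects frequently have access to only a handful of states, schools, or villages. Each of these clusters may be large enough to deliver its own estimate of a quantile function, but there are too few of them to estimate a covariance kernel. \citet{hagemann2023} addresses this problem with the \emph{cluster-randomized Kolmogorov-Smirnov} (\emph{CRK}) test. The test averages the centered cluster-level estimates, maximizes the average over quantiles, and ranks the result among the values produced by changing the signs of the estimates. His main result (Theorem 3.4, which combines his Theorems 2.1 and 2.2) is that the null rejection probability converges to a limit no larger than the nominal level, however heterogeneous the clusters are.

In this paper, I prove that result from first principles. The only tools are Fubini's theorem, the continuous mapping theorem, and the fact that a mean-zero Gaussian law is determined by its covariances. The size theorem for comparisons across clusters (his Theorem 3.8) follows in a few more lines.

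The outline is the one used by \citet{canay2017} and by Hagemann. A counting argument of \citet{hoeffding1952} controls size in the Gaussian limit, and weak convergence transfers the conclusion to large samples provided that the limiting statistic ties with none of its sign-changed versions. The work lies in excluding ties. Hagemann shows that the two processes being maximized differ almost surely at each fixed pair of quantile indices, and concludes that their maxima differ. For a continuum of quantiles this step is incomplete, because the maximizers are random and the exceptional null set depends on the pair. For instance, if only the sign of cluster $j$ is changed, the two processes meet wherever the limit process of that cluster vanishes. A Brownian bridge vanishes somewhere in $[1/4,3/4]$ with positive probability.

I exclude ties as follows. Let $M(X)$ be the larger of the two suprema, let $Y$ be an independent copy of the limit process $X$, and consider
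\[ M(X+tY)+M(X-tY)-2M(X). \]
Given a tie, this nonnegative quantity exceeds a positive multiple of $t$ with probability at least one half. But $X\pm tY$ has the law of $\sqrt{1+t^2}X$, so on average the quantity is only of order $t^2$. Ties must therefore have probability zero.

The absence of ties can also be deduced from theorems on the uniqueness of the maximizer of a Gaussian process \citep{lifshits1983, kimpollard1990, arcones1992}. Quoting these theorems would only relocate the difficulty, so their proofs are the relevant benchmark. Kim and Pollard regress the process on one of its values, compare slopes on small neighborhoods, and use a covering argument. The most direct proof I know, and the closest to mine, is that of \citet[Lemma 2.1]{ota2026}. He rotates the process against an independent copy and differentiates the maximum with respect to the angle. His proof uses an envelope formula for the derivative, the almost-everywhere differentiability of Lipschitz functions, the measurability of maxima over random sets of maximizers, and an integration over all angles. My proof shares with his the independent copy, the rotation, and the conditioning on the original process. It replaces the four analytic steps with a single expectation of a bounded random variable.

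Other ingredients have precedents as well. Second differences are a standard way to detect kinks of convex functions \citep[Chapter 1]{phelps1993}. \citet{pimentel2014} characterizes uniqueness of a maximizer by the absence of a kink in the expected maximum under a deterministic perturbation. Comparing a Gaussian maximum with that of a rotated copy is a device of \citet{chatterjee2013}, which \citet[Section 1.3]{ota2026} adapts to a first-moment bound for near-maximizers. My calculation is a relative of that bound for exact maximizers. Ota's bounds involve the expected supremum, which is finite by Fernique's theorem. I avoid that theorem by dividing by a quantity that the rotation leaves unchanged. The contribution is thus a more elementary proof of a known Gaussian phenomenon and, with it, a complete proof of the size theorem.

Section \ref{s:gauss} states the results for Gaussian limits, Section \ref{s:crk} applies them to the CRK test, and Section \ref{s:conc} concludes. All proofs are in the appendix.

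Throughout, $\U\subset(0,1)$ is nonempty and compact, $\alpha\in(0,1)$, and $1_q=(1,\dots,1)\in\mathbb{R}^q$. I write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, $a_+$ for $\max\{a,0\}$, and $\sim$ for equality in distribution. The space $\ell^\infty(\U)^q$ of bounded functions $x\colon\U\to\mathbb{R}^q$ carries the norm $\|x\|=\sup_{u\in\U}|x(u)|$ and its Borel $\sigma$-field, and $\leadsto$ is weak convergence as $n\to\infty$. Processes with continuous paths take values in the separable subspace $C(\U)^q$. There the evaluations generate the Borel $\sigma$-field, so finite-dimensional distributions determine laws.

\section{Ties and randomization tests for Gaussian processes}\label{s:gauss}
This section defines the test, bounds its size in the Gaussian limit, and then passes to processes that are only approximately Gaussian.

The group $\G=\{1,-1\}^q$, with identity $\id$, acts on $\ell^\infty(\U)^q$ through the linear isometries $gx=(g_1x_1,\dots,g_qx_q)$. The test statistic, its randomization $p$-value, and the test function are
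\begin{gather*}
T(x)=\sup_{u\in\U}\frac1q\sum_{j=1}^q x_j(u),\qquad
p(x)=2^{-q}\,\#\{g\in\G: T(gx)\geq T(x)\},\\
\varphi_\alpha(x)=1\{p(x)\leq\alpha\}.
\end{gather*}
Equivalently, the test rejects when $T(x)$ exceeds the $\lceil(1-\alpha)2^q\rceil$-th smallest of the values $T(gx)$, which is Hagemann's definition. The function $T$ is convex and $1$-Lipschitz, and $p(cx)=p(x)$ for every $c>0$.

For the rest of this section, $X=(X_1,\dots,X_q)$ consists of independent mean-zero Gaussian processes on $\U$ with continuous paths. Hoeffding's argument gives the following version of Hagemann's Theorem 2.1. The non-degeneracy condition imposed there is not needed.

\begin{theorem}\label{th:level}
The test satisfies $\ev\varphi_\alpha(X)\leq\lfloor\alpha2^q\rfloor/2^q$. Equality holds if $P(T(gX)=T(X))=0$ for all $g\neq\id$.
\end{theorem}

To exclude ties, I use the same condition as Hagemann:
\begin{equation}\label{eq:nd}
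P\bigl(X_j(u)=-X_j(u')\bigr)=0\qquad\text{for all } u,u'\in\U \text{ and } 1\leq j\leq q.
\end{equation}
The next lemma is the heart of the paper.

\begin{lemma}[No ties]\label{le:ties}
Under \eqref{eq:nd}, $P(T(gX)=T(X))=0$ for all $g\neq\id$.
\end{lemma}

Away from ties the $p$-value is locally constant. This yields Hagemann's Theorem 2.2, together with the value of the limit.

\begin{theorem}\label{th:limit}
If $X_n\leadsto X$ in $\ell^\infty(\U)^q$ and \eqref{eq:nd} holds, then
\[ \ev\varphi_\alpha(X_n)\to\ev\varphi_\alpha(X)=\lfloor\alpha2^q\rfloor/2^q. \]
\end{theorem}

\begin{remarks}
(i)~No proof of the theorem can avoid the lemma. Take $X_n=X+1_q/n$, so that $T(gX_n)=T(gX)+\sum_j g_j/(qn)$. Every tie with $T(X)$ is now resolved in favor of $\id$. Hence $p(X_n)$ is eventually equal to a variable $p^*\leq p(X)$, and $p^*<p(X)$ exactly when there is such a tie. If $\ev\varphi_\alpha(X_n)\to\ev\varphi_\alpha(X)$ for all $\alpha$, then $p^*\sim p(X)$, and so ties have probability zero.

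(ii)~The proof of the lemma does not owe its brevity to the special form of $T$. Applied to a continuous mean-zero Gaussian process $Z$ on a compact metric space, with $M(z)=\max(z+\mu)$ for a fixed continuous $\mu$, it shows that almost surely any two maximizers of $Z+\mu$ are at distance zero in the pseudometric $(\ev(Z(s)-Z(s'))^2)^{1/2}$. This is the uniqueness theorem discussed in the introduction. \sqed
\end{remarks}

\section{Size of the test with a fixed number of clusters}\label{s:crk}
I now turn to tests of $H_0\colon\delta=\delta_0$, where $\delta\colon\U\to\mathbb{R}$ is a function such as a quantile treatment effect and $\delta_0$ is specified by the researcher.

\subsection{Identification within clusters}
Let $\hat\delta=(\hat\delta_1,\dots,\hat\delta_q)$ collect one estimate of $\delta$ from each of $q$ clusters. The CRK test is $\varphi_\alpha(\hat\delta-\delta_01_q)$. The following condition is Hagemann's Assumption 3.3.

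\begin{assumption}\label{as:within}
$X_n:=\sqrt n(\hat\delta-\delta1_q)\leadsto X$ in $\ell^\infty(\U)^q$, where $X_1,\dots,X_q$ are independent mean-zero Gaussian processes that have continuous paths and satisfy \eqref{eq:nd}.
\end{assumption}

Because the $p$-value ignores the factor $\sqrt n$, the main theorem follows at once.

\begin{theorem}[Size]\label{th:size}
Under Assumption \ref{as:within} and $H_0$,
\[ \lim_{n\to\infty}\ev\varphi_\alpha(\hat\delta-\delta_01_q)=\lfloor\alpha2^q\rfloor/2^q\leq\alpha. \]
\end{theorem}

In particular, the limit is $\alpha$ if and only if $\alpha2^q$ is an integer.

\subsection{Identification across clusters}
Suppose instead that each estimate requires one of $q_1$ treated clusters and one of $q_0$ control clusters, and put $q=\min\{q_1,q_0\}$. A matching $h$ consists of $q$ treated-control pairs in which no cluster appears twice. Let $\hat\delta_{[h]}$ be the vector of estimates from these pairs. Its entries are independent because they come from disjoint sets of independent clusters. Let $\mathcal{H}$ be the set of all matchings, or any fixed nonempty subset of it, and let $H=\#\mathcal{H}$.

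\begin{assumption}\label{as:across}
For each $h\in\mathcal{H}$, the vector $\hat\delta_{[h]}$ satisfies Assumption \ref{as:within}.
\end{assumption}

Hagemann's Assumption 3.7 also asks that the convergence be joint across matchings. His Theorem 3.8 holds without that requirement.

\begin{theorem}[Size with averaged $p$-values]\label{th:across}
Under Assumption \ref{as:across} and $H_0$,
\[ \limsup_{n\to\infty}P\Biggl(\frac2H\sum_{h\in\mathcal{H}}p(\hat\delta_{[h]}-\delta_01_q)\leq\alpha\Biggr)\leq\alpha. \]
\end{theorem}

\begin{remarks}
(i)~Consistency against alternatives does not depend on Lemma \ref{le:ties}. Let $\lambda\geq0$ be continuous with $\sup\lambda>0$. Then $T(g\lambda1_q)<T(\lambda1_q)$ for all $g\neq\id$, so $p=2^{-q}$ on a ball of some radius $\eta>0$ around $\lambda1_q$. If $\delta=\delta_0+c\lambda/\sqrt n$ with $c>0$, the $p$-value is $p(\lambda1_q+X_n/c)$, which equals $2^{-q}$ when $\|X_n\|<c\eta$. Since $\|X_n\|$ is bounded in probability, the probability of this event tends to one if $c=\sqrt n$, and also if first $n\to\infty$ and then $c\to\infty$. This proves the fixed-alternative part of Hagemann's Theorem 3.5 and, after a union bound over $\mathcal{H}$, his Theorem 3.9.

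(ii)~I do not recover the explicit local power bound in his Theorem 3.5, which can fail as stated. Take $q=1$, $\alpha=1/2$, $\U=\{u_0,u_1\}$, independent standard normal $X(u_0)$ and $X(u_1)$, $\lambda(u_0)=a$, and $\lambda(u_1)=0$. Then $\varphi_\alpha(X+\lambda)=0$ whenever $|X(u_0)+a|\leq a/2\leq-X(u_1)$. This event has probability $\exp(-a^2/4+o(a^2))$ as $a\to\infty$, whereas the bound allows at most $\exp(-a^2/2+o(a^2))$. The size theorems are unaffected. \sqed
\end{remarks}

\section{Conclusion}\label{s:conc}
The CRK test controls size because sign changes preserve the law of the limit process and the resulting suprema almost surely differ. The first fact is immediate. The second follows from bounding one second difference from above and below. Together they give the limiting size $\lfloor\alpha2^q\rfloor/2^q$ for the within-cluster test and the validity of the test that averages over matchings.

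\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{th:level}]
Let $k=\lfloor\alpha2^q\rfloor$. Since $\G$ is a group, $\varphi_\alpha(gx)=1$ if and only if at most $k$ of the values $T(g'x)$, $g'\in\G$, are greater than or equal to $T(gx)$. Hence $\sum_{g\in\G}\varphi_\alpha(gx)\leq k$, with equality if these values are distinct. Taking expectations and using $gX\sim X$ gives $2^q\,\ev\varphi_\alpha(X)\leq k$. Under the additional hypothesis the values are almost surely distinct, because $P(T(g'X)=T(gX))=P(T(g'gX)=T(X))=0$ for $g'\neq g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ties}]
Fix $g\neq\id$. The function $M(x)=\max\{T(x),T(gx)\}$ is convex and $1$-Lipschitz. Let $Y$ be an independent copy of $X$ and, for $t>0$, put
\begin{gather*}
D_t=\frac{M(X+tY)+M(X-tY)-2M(X)}{t}\geq0,\\
R=1+\sup_{u\in\U}\sqrt{|X(u)|^2+|Y(u)|^2}.
\end{gather*}
The rotations $(X,Y)\mapsto(X\pm tY,\,Y\mp tX)/\sqrt{1+t^2}$ preserve covariances, and hence the law of $(X,Y)$. They also leave $R$ unchanged. Thus $(X\pm tY,R)\sim(\sqrt{1+t^2}X,R)$. Each of the three terms of $D_t/R$ is bounded and $\|X\|\leq R$, so
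\[
\ev\,\frac{D_t}{R}=\frac2t\,\ev\,\frac{M(\sqrt{1+t^2}X)-M(X)}{R}\leq\frac2t\bigl(\sqrt{1+t^2}-1\bigr)\leq t.
\]
Therefore $D:=\inf_{k\in\mathbb{N}}D_{1/k}$ is zero almost surely.

Now fix a path $X=x$ with $T(x)=T(gx)$, and let these two suprema be attained at $u$ and $u'$, respectively. Evaluating at these points gives
\[
M(x+tY)\geq M(x)+\frac tq\sum_{j=1}^qY_j(u),\qquad
M(x-tY)\geq M(x)-\frac tq\sum_{j=1}^qg_jY_j(u')
\]
for every $t>0$, and so
\[ D\geq\frac1q\sum_{j=1}^q\bigl(Y_j(u)-g_jY_j(u')\bigr). \]
The summands are independent mean-zero normal variables. At least one has $g_j=-1$, and it has positive variance by \eqref{eq:nd}. The sum is therefore positive with probability $1/2$. Fubini's theorem, applied to the event $\{D>0\}$, yields
\[ 0=P(D>0)\geq\tfrac12P\bigl(T(gX)=T(X)\bigr). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Each $x\mapsto T(gx)$ is continuous, so $\varphi_\alpha$ is constant near every $x$ that satisfies $T(gx)\neq T(x)$ for all $g\neq\id$. By Lemma \ref{le:ties}, $X$ is almost surely such a point. The continuous mapping theorem gives $\ev\varphi_\alpha(X_n)\to\ev\varphi_\alpha(X)$, and Theorem \ref{th:level} identifies the limit.
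\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
Under $H_0$, $\varphi_\alpha(\hat\delta-\delta_01_q)=\varphi_\alpha(X_n)$. Apply Theorem \ref{th:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:across}]
I use the convexity argument behind the factor-of-two bound of \citet{ruschendorf1982} and \citet{meng1994}. Write $p_{n,h}=p(\hat\delta_{[h]}-\delta_01_q)$ and let $\bar p_n$ be the average of these over $\mathcal{H}$. Because $1\{2\bar p_n\leq\alpha\}\leq(2/\alpha)(\alpha-\bar p_n)_+$ and $a\mapsto a_+$ is convex,
\[
P(2\bar p_n\leq\alpha)\leq\frac{2}{\alpha H}\sum_{h\in\mathcal{H}}\ev(\alpha-p_{n,h})_+=\frac{2}{\alpha H}\sum_{h\in\mathcal{H}}\int_0^\alpha P(p_{n,h}\leq a)\,da.
\]
By Theorem \ref{th:size}, each integrand converges to a limit of at most $a$. By bounded convergence, the right-hand side converges to at most $(2/\alpha)\int_0^\alpha a\,da=\alpha$.
\end{proof}

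\end{document}
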